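# Phantom Weights: First-Order Optimal Monitoring for Concept Shift under Uniformly Integrable Covariate Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor for a deployed predictor should tolerate benign changes in the input distribution and react quickly to concept shift. Weighted-conformal martingales address this task when the density ratio is known, and hardness theorems rule it out for continuous inputs when the ratio is unrestricted. We determine what is possible in between. Take any convex, uniformly integrable family of benign density ratios, and leave the labeling mechanism unrestricted. Let the false-alarm probability $\alpha$ tend to zero, with a calibration set much larger than $\log(1/\alpha)$ and a changepoint at time $\alpha^{-o(1)}$. Then the optimal detection delay is $(1+o(1))\log(1/\alpha)/I$ whenever $0<I<\infty$, and detection is impossible when $I=0$. Here $I$ is the Kullback–Leibler divergence from the post-change law to a set of *masked laws*, which can be much larger than the null hypothesis. A monitor attaining this delay controls false alarms in finite samples, even when the ratio is chosen adversarially at every step. It does not know the mechanism or the post-change law. In general it is tuned to the source input law, but this is unnecessary for divergence budgets and for bounded, separable model classes. For such a class, every concept shift is detectable exactly when the class is Glivenko–Cantelli for the source inputs.

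## 1 Introduction

Prinster, Han, Liu and Saria (2025) ask three things of a monitoring system: it should absorb mild covariate shifts, detect harmful shifts quickly, and identify their cause. Their weighted-conformal test martingales (WCTMs) test whether $Y\mid X$ is unchanged and a supplied density ratio is correct. In deployment, however, nobody knows the ratio. One knows at most that it is moderate, or monotone, or representable by some model, and it may change daily in response to the system's own outputs.

For example, suppose that the rate of an adverse outcome rises from 50% to 70% in every visible segment of a population. This looks like concept shift, but there is a second explanation. The population may consist of two types, one of which always has the outcome and one of which never does, interleaved in feature space too finely for the data to separate. If the first type becomes more common, the same rise is observed with $Y\mid X$ unchanged. This covariate shift is mild, retaining 86% of the effective sample size. Whether a monitor must allow for it depends on what is assumed about the ratio.

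Recent work gives delay guarantees for conformal monitoring of an IID null (Shaer et al., 2026; Liu et al., 2026; Bhattacharyya and Ramdas, 2026), under which benign covariate shifts also count as changes. At the other extreme, a test that tolerates all covariate shifts has no power (Shah and Peters, 2020; Lee et al., 2024). These results do not say how much a given assumption about the covariate shift is worth.

Our contributions are as follows.

- **The exact first-order delay.** For every convex, uniformly integrable family of ratios, we identify the optimal constant $I$ in the regime stated in the abstract. The lower bound holds even if the monitor need only tolerate one shift (Theorem 3.4). A monitor that tolerates adversarial drift attains it (Theorems 3.5 and 3.6), so drift and feedback cost nothing to first order. This monitor is valid for all source laws in the model, although in general its optimality requires tuning to the source input law.
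- **A dichotomy for root-cause analysis.** A criterion that does not involve the labels separates two cases. Either concept shifts under benign inputs are detected at the rate of an oracle that knows all distributions, or some concept shift can never be detected (Corollary 3.8).
- **Explicit formulas.** We compute the masked laws for divergence budgets, for bounded separable model classes, and for a known source input law (Section 4). In the first two cases, one monitor is optimal for all source laws.

## 2 Background

**Notation:** Observations $Z=(X,Y)$ lie in a product $\mathcal Z=\mathcal X\times\mathcal Y$ of Polish spaces. The source law is $P=\mu\otimes K$, with input law $\mu$ and labeling mechanism $K(dy\mid x)$. The calibration data are $Z_1,\dots,Z_n$, and $Z_{n+t}$ arrives at time $t\ge1$. For a measure $\lambda$, we write $\lambda f$ for an integral, $f\cdot\lambda$ for the measure with density $f$, and $\lambda^k$ for a product measure. A monitor is a stopping time $\tau$, possibly randomized.

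Under $\mathbb P_{P,Q,\nu}$, observations are independent, with law $P$ in the calibration set and before time $\nu$, and law $Q$ from time $\nu$ onward.

### 2.1 Monitoring with a Known Density Ratio

If the inputs move from $\mu$ to $w\cdot\mu$ and $K$ is fixed, calibration points weighted by $w(X_i)$ represent the new joint law (Tibshirani et al., 2019). A WCTM bets against $p$-values computed from these weighted points. False alarms are controlled by Ville's inequality: a nonnegative supermartingale starting at or below 1 ever reaches $c$ with probability at most $1/c$. The guarantee presupposes the correct $w$.

### 2.2 The Usual Benchmark for Detection Delay

Excluding a law $R$ at level $\alpha$ takes about $\log(1/\alpha)/\mathrm{KL}(Q\|R)$ samples from $Q$ (Lai, 1998). For a composite null, one usually minimizes the divergence over null laws $R$. If $Q=Q_X\otimes K'$ and $Q_X$ is benign, this gives the *oracle rate*

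$$\int \mathrm{KL}\big(K'(\cdot\mid x)\,\|\,K(\cdot\mid x)\big)\,Q_X(dx). \tag{1}$$

We will see that the true rate can be strictly smaller, and can be zero.

## 3 Theory and Methods: Phantom Weights and Worst-Case Reweighting

### 3.1 Main Testing Objective

**Definition 3.1 (Shift model).** A shift model is a set $\mathcal C$ of pairs $(\mu,w)$, where $\mu$ is a law on $\mathcal X$ and $w:\mathcal X\to[0,\infty)$ is Borel with $\mu w=1$. Call $\mu$ *admissible* if $\mathcal C_\mu=\{w:(\mu,w)\in\mathcal C\}$ is nonempty. We require that:

- each nonempty $\mathcal C_\mu$ is convex and contains the constant 1;
- the ratios are uniformly integrable, that is, $u(m):=\sup_{(\mu,w)\in\mathcal C}\mu(w-m)_+\to0$ as $m\to\infty$.

The null hypothesis states that, for some admissible $\mu$ and some kernel $K$,

$$\mathcal H_0(\mathcal C):\qquad Z_1,\dots,Z_n\overset{iid}{\sim}\mu\otimes K,\qquad Z_{n+t}\mid\text{past}\ \sim\ (w_t\cdot\mu)\otimes K,\quad w_t\in\mathcal C_\mu .$$

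The ratio $w_t$ may depend on the whole past, including its labels and its order. In particular, the bag sufficiency condition of Prinster et al. (2025) is not assumed. Convexity is no real restriction, since the drift may draw $w_t$ at random.

A *single-shift null* is the special case in which $w_t=1$ before a deterministic time and $w_t$ equals one fixed $w$ afterwards.

### 3.2 Phantom Weights and Masked Laws

A ratio is a function of $x$. If it can vary too finely for the data to resolve, it acts like a random weight. We describe the random weights that a model fails to exclude. Weights take values in the compact space $[0,\infty]$.

**Definition 3.2 (Checks and phantoms).** A *check* of order $k$ is a pair $(\varphi,c)$. The function $\varphi:(\mathcal X\times[0,\infty])^k\to[0,1]$ is Borel in the inputs and continuous in the weights, and the ceiling $c$ satisfies

$$\int\varphi\big((x_i,w(x_i))_{i\le k}\big)\,d\mu'^{\,k}\le c\qquad\text{for all }(\mu',w)\in\mathcal C .$$

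A law $\Lambda$ of a pair $(X,W)$ *passes* the check if $\Lambda^k\varphi\le c$. It is a *phantom at $\mu$* if $X\sim\mu$ and it passes every check. A phantom is *deterministic* if $W$ is almost surely a function of $X$.

Each $w\in\mathcal C_\mu$ gives a deterministic phantom. The *basic checks* are the order-one checks expressing $1-u(m)\le \mathbb E(W\wedge m)\le1$ for $m\in\mathbb N$. Any law that passes them satisfies

$$\mathbb EW=1,\qquad \mathbb E(W-m)_+\le u(m). \tag{2}$$

**Definition 3.3 (Masked laws).** Let $P=\mu\otimes K$ with $\mu$ admissible. A law $R$ is *masked at $P$*, written $R\in\mathcal M(P)$, if

$$\frac{dR}{dP}(X,Y)=\mathbb E[W\mid X,Y]$$

for some triple $(X,Y,W)$ such that $(X,Y)\sim P$ and the law of $(X,W)$ is a phantom at $\mu$. The *detection rate* is

$$I(P,Q)=\min_{R\in\mathcal M(P)}\mathrm{KL}(Q\|R). \tag{3}$$

The minimum is attained (Lemma B.2). The definition allows any dependence between $W$ and $Y$ given $X$, and this dependence is what imitates concept shift. By the conditional form of Strassen's theorem (Leskelä and Vihola, 2017), $r\cdot P$ is masked exactly when, given $X$, the variable $r(X,Y)$ is dominated in convex order by the weight of some phantom. Our proofs do not use this reformulation.

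### 3.3 A Lower Bound for Every Monitor

**Theorem 3.4 (Masked laws inherit the false-alarm guarantee).** *Let $\mathcal C$ be a shift model, let $P=\mu\otimes K$ with $\mu$ admissible, and put $I=I(P,Q)$. Let $\tau$ have false-alarm probability at most $\alpha$ under every single-shift null.*

*(a) For all $R\in\mathcal M(P)$, $n$ and $\nu$, we have $\mathbb P_{P,R,\nu}(\tau<\infty)\le\alpha$. In particular, this holds for $R=Q$ if $I=0$.*

*(b) If $0<I<\infty$ and $\epsilon\in(0,1)$, then as $\alpha\to0$, uniformly over $n$, $\nu$ and $\tau$,*

$$\mathbb P_{P,Q,\nu}\Big(\tau-\nu<(1-\epsilon)\frac{\log(1/\alpha)}{I}\Big)\to0 .$$

*(c) With $I$ and $\epsilon$ as in (b), let $\nu$ be uniform on $\{1,\dots,N\}$, and let the deployment data before $\nu$ be IID from a minimizer in (3). Then $\tau-\nu<(1-\epsilon)\log(N/\alpha)/I$ has probability at most $\alpha+o(1)$ as $N/\alpha\to\infty$.*

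**Proof Sketch:** The triple that defines $R$ gives a rule for generating $Y$ from $(X,W)$. Substituting a true ratio $w(X)$ for $W$ turns this rule into a fixed labeling mechanism, so the resulting data satisfy the null. After smoothing in $W$, the monitor's own alarm probability therefore defines a check, which every phantom must pass. The full proof is in Appendix B.2.

### 3.4 An Optimal Monitor from Worst-Case Reweighting

The monitor compares recent data with every reweighting of the calibration set that the model cannot rule out.

**Checks.** Fix a list of checks $(\varphi_j,c_j)_{j\ge1}$. By inserting trivial checks, arrange that $\varphi_j$ has order at most $j$. The list is *complete at $\mu$* if every law with input marginal $\mu$ that passes it is a phantom. For any countable set of input laws, some list is complete at all of them (Lemma B.2). Sections 4.1 and 4.2 concern models with explicit lists that are complete at every $\mu$.

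**Bettors.** Fix finite Borel partitions $\Pi_1,\Pi_2,\dots$ of $\mathcal Z$, each refining the last, that generate the Borel sets. The *histogram* of a law is its vector of cell probabilities. A *bettor* is a triple $e=(k,p,m)$, where $p$ is a strictly positive rational probability vector on $\Pi_k$ and $m\in\mathbb N$. Give the bettors positive prior weights $\pi_e$ summing to one. For $m\le n$, set

$$\varepsilon_e=\sqrt{\frac{\log\big(2(m+|\Pi_k|)/(\alpha\pi_e)\big)}{2\lfloor n/m\rfloor}} .$$

**Plausible reweightings.** For $v\in[0,\infty]^n$, let $U_n(\varphi;v)$ be the average of $\varphi$ over ordered tuples of the pairs $(X_i,v_i)$ with distinct indices. Let $\widehat H_e$ be the compact set of probability vectors $q$ on $\Pi_k$ for which some $v$ satisfies

$$\begin{aligned}
U_n(\varphi_j;v)&\le c_j+\varepsilon_e &&(j\le m),\\
q(A)&\ge\frac1n\sum_{i=1}^n(v_i\wedge m)\mathbf 1\{Z_i\in A\}-2m\varepsilon_e &&(A\in\Pi_k).
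\end{aligned}\tag{4}$$

**Wealth and alarm.** Write $p(z)$ for the probability that $p$ assigns to the cell containing $z$. We use the start-time weights $\gamma_s=1/\log_2(s+1)-1/\log_2(s+2)$ of Liu et al. (2026), which sum to one. Define

$$M_t=\sum_{e:\,m\le n}\ \sum_{s=1}^t\pi_e\gamma_s\,\frac{\prod_{i=s}^tp(Z_{n+i})}{\sup_{q\in\widehat H_e}\prod_{i=s}^tq(Z_{n+i})},\qquad \tau^*=\inf\{t:M_t\ge2/\alpha\}. \tag{5}$$

An empty supremum is zero, and a zero denominator gives $+\infty$.

**Theorem 3.5 (Anytime-valid false-alarm control).** *For every shift model, list of checks, $n$ and $\alpha\in(0,1)$, every law in $\mathcal H_0(\mathcal C)$ satisfies $\mathbb P(\tau^*<\infty)\le\alpha$.*

**Theorem 3.6 (Detection delay).** *Suppose the list is complete at an admissible $\mu$. Let $P=\mu\otimes K$ with $K$ arbitrary, let $Q$ be any law, and let $0<J<I(P,Q)$. There are a constant $C$ and calibration events $E_n$, with $P^n(E_n)\to1$, such that the following holds. If $n\ge C\log(2/\alpha)$ and the data from time $\nu$ onward are IID from $Q$, then on $E_n$, whatever was observed at times $1,\dots,\nu-1$,*

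$$\tau^*-\nu\le\frac{\log(\nu/\alpha)}{J}+L_0 .$$

*Here $L_0$ has finite mean, and its law does not depend on $n$, $\nu$ or $\alpha$.*

**Proof Sketch:** Each bettor has one least favorable null histogram, and by convexity a bet against that histogram is safe under any drift. Validity therefore needs concentration for only one ratio per bettor, however large the model is. For the delay, we show that plausible weightings can accumulate only at phantoms, even when they are chosen after seeing the labels. Hence $\widehat H_e$ lies near the masked histograms. See Appendices B.3 and B.4.

Theorems 3.4(b), 3.5 and 3.6 together give the main result.

**Corollary 3.7 (Exact first-order delay).** *Suppose the list is complete at the admissible input law of $P$, and $0<I(P,Q)<\infty$. Let $\alpha\to0$ with $\log(1/\alpha)=o(n)$ and $\log\nu=o(\log(1/\alpha))$. Then*

$$\frac{\tau^*-\nu}{\log(1/\alpha)}\to\frac1{I(P,Q)}\qquad\text{in }\mathbb P_{P,Q,\nu}\text{-probability},$$

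*and no level-$\alpha$ monitor has a smaller limit.*

For late changes, Theorem 3.4(c) shows that the coefficient of $\log\nu$ is also optimal among guarantees that hold whatever was observed before $\nu$.

### 3.5 Root-Cause Analysis: When Can Concept Shift Be Certified?

If $\mathcal C$ contains all covariate shifts considered possible, then rejecting $\mathcal H_0(\mathcal C)$ is a diagnosis of concept shift. Call $Q=Q_X\otimes K'$ a *concept shift* of $\mu\otimes K$ if $Q_X\ll\mu$ and $K'\ne K$ on a set of positive $Q_X$-measure.

**Corollary 3.8 (Dichotomy).** *Let $\mu$ be admissible for a shift model, and let $|\mathcal Y|\ge2$.*

*(a) If all phantoms at $\mu$ are deterministic, then every concept shift of every $\mu\otimes K$ has $I>0$. If also $dQ_X/d\mu\in\mathcal C_\mu$, then $I$ equals the oracle rate (1).*

*(b) Otherwise, some $\mu\otimes K$ has a concept shift that no level-$\alpha$ monitor detects with probability above $\alpha$, for any $n$ and $\nu$.*

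*Proof.* In case (a), every masked law has the form $(w\cdot\mu)\otimes K$. By the chain rule, its divergence from $Q$ is (1) plus $\mathrm{KL}(Q_X\|w\cdot\mu)$. The second term can be made zero when $dQ_X/d\mu\in\mathcal C_\mu$.

In case (b), take a nondeterministic phantom and set $Y=\mathbf 1\{W>\mathbb E[W\mid X]\}$. Wherever $W$ is nondegenerate given $X=x$, both labels have positive probability and $\mathbb E[W\mid x,1]>\mathbb E[W\mid x,0]$. The resulting masked law is thus a concept shift, and Theorem 3.4(a) applies. ∎

## 4 Computing the Detection Rate

The theorems of this section are proved in Appendix C.

### 4.1 A Divergence Budget Masks Every Joint Shift of the Same Size

Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous and convex, with $\Phi(1)=0$ and $\Phi(v)/v\to\infty$. Let $\mathcal C$ contain all pairs with $\mu\Phi(w)\le\rho$. For $\Phi(v)=(v-1)^2$, this says that the effective sample size is at least a fraction $1/(1+\rho)$ of the sample.

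**Theorem 4.1.** *For this model, one explicit list is complete at every $\mu$. If $\mu$ has no atoms, then*

$$\mathcal M(P)=\{r\cdot P:\ r\ge0,\ Pr=1,\ P\Phi(r)\le\rho\},$$

*where $r$ may depend on both $x$ and $y$.*

Under a budget alone and with nonatomic inputs, knowing that benign shifts act only through $X$ does not improve the first-order delay.

### 4.2 A Model Class Masks Exactly What It Can Interpolate

Let $\mathcal V$ be a convex class of Borel functions $\mathcal X\to[1,B]$ that contains the constant 1. Assume it is *separable*, meaning that some countable subclass approximates every member on every finite set. Let $\mathcal C$ contain $(\mu,g/\mu g)$ for every law $\mu$ and every $g\in\mathcal V$.

Write $\mathrm{Tr}(x_1,\dots,x_N)$ for the closure of $\{(g(x_1),\dots,g(x_N)):g\in\mathcal V\}$. Borel functions $1\le a\le b\le B$ form a *band* for $\mu$ if

$$\prod_{i=1}^N\{a(x_i),b(x_i)\}\subseteq \mathrm{Tr}(x_1,\dots,x_N)\qquad\text{for all }N\text{ and }\mu^N\text{-almost every }x.$$

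**Theorem 4.2.** *For this model, one explicit list is complete at every $\mu$, and*

$$\mathcal M(P)=\Big\{\frac{r}{Pr}\cdot P:\ a(x)\le r(x,y)\le b(x)\text{ for some band }(a,b)\text{ for }\mu\Big\}.$$

*All phantoms at $\mu$ are deterministic if and only if*

$$\mathrm{Rad}_n:=\mathbb E\sup_{g\in\mathcal V}\frac1n\sum_{i=1}^n\xi_ig(X_i)\to0,$$

*where the $X_i$ are IID from $\mu$ and the $\xi_i$ are independent fair signs.*

By symmetrization, the last condition says that $\mathcal V$ is $\mu$-Glivenko–Cantelli. Each band resembles a marginal sensitivity model for unmeasured confounding (Tan, 2006). The capacity of a ratio model to overfit thus acts on a monitor exactly as a hidden confounder would, with strength given by the bands.

For instance, let $\mathcal V$ be the coordinatewise increasing functions $\mathbb R^2\to[1,B]$.

- If $\mu$ has a density, every band has $a=b$ almost everywhere. Otherwise $a<c<b$ on a set of positive measure, for some constant $c$. By the Lebesgue density theorem this set contains a positive measure of pairs $x\le x'$, and no increasing function fits $(b(x),a(x'))$.
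- If $\mu$ is nonatomic and concentrated on the line $x_1+x_2=1$, then $(1,B)$ is a band, and monotonicity gives no benefit.

The same monitor is first-order optimal in both situations, without being told which one holds.

### 4.3 With a Known Source, Phantoms Are Young Measures

**Theorem 4.3.** *Let $\mathcal C=\{\mu\}\times\mathcal W$ be a shift model. The phantoms at $\mu$ are exactly the weak limits of laws of $(X,w_j(X))$ with $X\sim\mu$ and $w_j\in\mathcal W$. They are all deterministic if and only if $\mathcal W$ is relatively compact in $L^1(\mu)$.*

### 4.4 A Worked Example

Let $X$ be uniform on $[0,1]$ throughout. Let $Y$ be independent of $X$, changing from Bernoulli$(1/2)$ to Bernoulli$(p)$ with $p>1/2$. For each model below, the change is undetectable if $p\le p^*$. For $p>p^*$, the rate is the Bernoulli divergence $I=\mathrm{kl}(p,p^*)$.

| Benign covariate shifts | $p^*$ |
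|---|---|
| $\chi^2$ divergence at most $\rho\le1$ | $(1+\sqrt\rho)/2$ |
| Ratio proportional to any function into $[1,B]$ | $B/(1+B)$ |
| Ratio proportional to an increasing function into $[1,B]$ | $1/2$ |
| Known source, $\mathcal W=\mathrm{conv}\{1,\ 1+\cos2\pi jx:j\ge1\}$ | $1/2+1/\pi$ |

By data processing, it suffices to verify two facts. Every masked law must have $R(Y=1)\le p^*$, and the product law with any parameter in $[1/2,p^*]$ must be masked. For the first three rows, both follow from Theorems 4.1 and 4.2.

In the last row, convexity gives $\mathbb E(W-1)_+\le1/\pi$ for every phantom, which yields the upper bound. The phantom $W=1+\cos2\pi U$, with $U$ uniform and independent of $X$, attains it with $Y=\mathbf 1\{W>1\}$. Mixing this coupling with the independent one gives the intermediate values.

## 5 Summary and Future Directions

For convex, uniformly integrable shift models, the masked laws determine which changes can be detected and, to first order, how quickly. Worst-case reweighting of the calibration set attains this limit while remaining valid under drift and feedback.

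The delay results are asymptotic and pointwise in $(P,Q)$. We have not quantified how fast $P^n(E_n)$ tends to one. We also make no claim that (5) is efficient to compute, although omitting terms preserves validity. Other open directions are the exact delay when $n$ is comparable to $\log(1/\alpha)$, and models without uniform integrability.

# Appendix

## A Related Works

**Conformal monitoring:** Conformal test martingales are due to Vovk et al. (2003), and their weighted form to Prinster et al. (2025). Shaer et al. (2026) account for a fixed calibration set through a confidence band, and Liu et al. (2026) obtain delays of optimal order in that setting. We borrow their division of the error probability between calibration and betting. Bastian et al. (2026) monitor a regression function when the inputs are stationary. Worst-case calibration over a set of shifts appears in Cauchois et al. (2024) and Jin et al. (2023), where changes in $Y\mid X$ are part of the model. In our setting such changes are excluded from the null and nevertheless appear among the masked laws.

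**General theory of sequential detection:** Ram and Ramdas (2026) and Saha and Ramdas (2026) study first-order delays for nonparametric classes, and Ramdas (2026) characterizes detectability in general IID models. Describing testability through functions of finite blocks, as our checks do, goes back at least to Le Cam and Schwartz (1960). Our contribution is to reduce the covariate-shift null to an object that does not involve labels, compute it, and attain the resulting rate under feedback. The ratio in (5) follows universal inference (Wasserman et al., 2020). Its analysis uses the reverse information projection (Grünwald et al., 2024) and the principle that convexity neutralizes an adaptive adversary (Brandão et al., 2020).

**Hardness of conditional testing:** Hiding a variable in the fine structure of $X$ is the idea behind Shah and Peters (2020). Lee et al. (2024) transfer their theorem to conditional two-sample testing, and Sutherland (2026) studies pointwise guarantees. Formula (3) measures how much of this obstruction survives a given restriction on the ratio.

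**Shattering and Young measures:** That a bounded class fails to be Glivenko–Cantelli only by shattering typical samples is due to Vapnik and Chervonenkis (see Vapnik, 1998, Chapter 3) and Talagrand (1987). The last assertion of Theorem 4.2 is a form of that result. Treating a large sample as the population, as in Appendix C.2, is a familiar device in distribution-free lower bounds (Barber, 2020). Lemma B.1(a), the approximation in Appendix C.1, and the compactness criterion in Appendix C.3 are standard Young-measure arguments (Valadier, 1990).

## B Proofs of Theorems

Besides Ville's inequality, we use two classical facts.

1. A U-statistic of order $k$, with kernel in $[0,1]$ and $n$ IID observations, exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\lfloor n/k\rfloor\varepsilon^2)$. It also converges almost surely to its mean (Hoeffding, 1961, 1963).
2. The divergence $\mathrm{KL}_k$ between histograms on $\Pi_k$ increases to $\mathrm{KL}$ as $k\to\infty$ (Gray, 2011).

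### B.1 Two Compactness Lemmas

For a law $\lambda$ on a Polish space $\mathcal S$, let $\mathcal L(\lambda)$ be the laws on $\mathcal S\times[0,\infty]$ with first marginal $\lambda$, under weak convergence. Call a function on $(\mathcal S\times[0,\infty])^k$ *regular* if it is bounded, Borel in the $\mathcal S$-coordinates, and continuous in the weights. We use $U_n(\varphi;v)$ for such functions as well.

**Lemma B.1.**

*(a) The space $\mathcal L(\lambda)$ is compact and metrizable, and $T\mapsto T^k\varphi$ is continuous on it for every regular $\varphi$.*

*(b) Fix countably many regular functions, and let $S_1,S_2,\dots$ be IID from $\lambda$. Almost surely, the following holds for all sequences $n_j\to\infty$ and $v^j\in[0,\infty]^{n_j}$. The empirical laws $T_j$ of $(S_i,v^j_i)_{i\le n_j}$ have a convergent subsequence. The limit $T$ of any such subsequence lies in $\mathcal L(\lambda)$. Along it, both $T_j^k\varphi$ and $U_{n_j}(\varphi;v^j)$ tend to $T^k\varphi$ for each of the fixed functions.*

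*Proof.* A regular $\varphi$ defines a bounded Borel map from $\mathcal S^k$ to the separable Banach space $C([0,\infty]^k)$. Approximate this map in $L^1(\lambda^k)$ by a simple map, and then approximate its indicators by bounded continuous functions. For any $\eta>0$, this gives a bounded, jointly continuous $\tilde\varphi$ with

$$\lambda^k\Delta\le\eta,\qquad\text{where }\Delta(s)=\sup_v|\varphi(s,v)-\tilde\varphi(s,v)| .$$

(a) The set $\mathcal L(\lambda)$ is tight and closed. On it, $T^k\varphi$ is uniformly within $\eta$ of the continuous function $T^k\tilde\varphi$.

(b) Almost surely, the empirical law of the $S_i$ converges to $\lambda$. Almost surely also, the U-statistic of $\Delta$ converges to $\lambda^k\Delta$ for each fixed $\varphi$ and each $\eta=1,1/2,1/3,\dots$. Neither event involves the weights. Work on their intersection.

The $T_j$ are then tight, and every limit $T$ has first marginal $\lambda$. Along a convergent subsequence, $T_j^k\tilde\varphi\to T^k\tilde\varphi$. For a bounded kernel, the U-statistic and the integral against $T_j^k$ differ by $O(1/n_j)$. Replacing $\tilde\varphi$ by $\varphi$ changes the U-statistic by at most $\eta+o(1)$, and changes the limit by at most $\eta$. Let $\eta\to0$. ∎

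**Lemma B.2.** *For any countable set of input laws, some list of checks is complete at all of them. If $P$ has an admissible input law, then the masked histograms on $\Pi_k$ form a compact set, the minimum in (3) is attained, and*

$$\min_{R\in\mathcal M(P)}\mathrm{KL}_k(Q\|R)\ \uparrow\ I(P,Q).$$

*Proof.* By Lemma B.1(a), the laws that fail a given check form an open subset of $\mathcal L(\mu)$. This space is second countable, so countably many such sets have the same union as all of them. Interleave the resulting lists for the different input laws.

Let $\mathcal T\subseteq\mathcal L(P)$ consist of the laws of $(Z,W)$ whose $(X,W)$-marginal is a phantom. It is closed, hence compact, and it contains the law with $W=1$. The masked laws are $R_T(A)=\mathbb E_T[W\mathbf 1_A(Z)]$ for $T\in\mathcal T$.

By (2), $R_T(A)$ is a uniform limit of the continuous functions $\mathbb E_T[(W\wedge m)\mathbf 1_A(Z)]$. So the histograms depend continuously on $T$ and form a compact set. Each $\mathrm{KL}_k(Q\|R_T)$ is lower semicontinuous in $T$. The same is true of their supremum $\mathrm{KL}(Q\|R_T)$, which therefore attains its minimum.

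Finally, for $c<I$, the compact sets $\{T:\mathrm{KL}_k(Q\|R_T)\le c\}$ decrease to the empty set. Hence one of them is empty. ∎

### B.2 Proof of Theorem 3.4 (Lower Bound)

**(a)** Let $(X,Y,W)$ be a triple defining $R$, and fix $m\in\mathbb N$.

*Step 1: Make the label rule continuous in the weight.* For $j=0,\dots,m^2$, put

$$\theta_j(v)=\big(1-|m(v\wedge m)-j|\big)_+ .$$

These continuous functions sum to one. Given $(X,Y,W)$, let $D=j/m$ with probability $\theta_j(W)$, so that $|D-W\wedge m|\le1/m$. Let $\kappa_j(\cdot\mid x)$ be a Borel version, defined for all $x$, of the law of $Y$ given $X=x$ and $D=j/m$.

Given $(X,W,D)$, draw $\tilde Y$ from $\kappa_{mD}(\cdot\mid X)$. Then $(X,D,\tilde Y)$ has the same law as $(X,D,Y)$, and in particular $(X,\tilde Y)\sim P$. Given $(X,W)=(x,v)$, the law of $\tilde Y$ is

$$\kappa(\cdot\mid x,v)=\sum_j\theta_j(v)\,\kappa_j(\cdot\mid x).$$

Define the subprobability $R_m(A)=\mathbb E[(W\wedge m)\mathbf 1_A(X,\tilde Y)]$. Comparing both $R_m$ and $R$ with the measure $A\mapsto\mathbb E[D\mathbf 1_A(X,Y)]$, and using (2), gives in variation norm

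$$\|R_m-R\|\le2/m+u(m). \tag{6}$$

*Step 2: Turn the monitor into a check.* Fix $L\ge1$ and put $n'=n+\nu-1$. Let $\psi:\mathcal Z^{n'+L}\to[0,1]$ be the probability, given the data, that $\tau<\nu+L$. Define

$$\varphi\big((x_i,v_i)_{i\le n'+L}\big)=\prod_{i>n'}\frac{v_i\wedge m}{m}\ \int\psi\big((x_i,y_i)_{i\le n'+L}\big)\prod_{i\le n'+L}\kappa(dy_i\mid x_i,v_i).$$

This function takes values in $[0,1]$, is Borel in the inputs, and is continuous in the weights.

Take any $(\mu',w)\in\mathcal C$ and set $K'(\cdot\mid x)=\kappa(\cdot\mid x,w(x))$. Since $w\wedge m\le w$,

$$m^L\int\varphi\big((x_i,w(x_i))_i\big)\,d\mu'^{\,n'+L}\le\Big[(\mu'\otimes K')^{n'}\otimes\big((w\cdot\mu')\otimes K'\big)^L\Big]\psi\le\alpha ,$$

because the law in brackets is a single-shift null. Thus $(\varphi,\alpha m^{-L})$ is a check.

*Step 3: Apply the check.* The law of $(X,W)$ passes it, which says that $(P^{n'}\otimes R_m^L)\psi\le\alpha$. Let $m\to\infty$ using (6), and then let $L\to\infty$.

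**(b)** Let $R$ attain (3). By the law of large numbers,

$$\delta_L:=Q^L\Big\{\sum_{i=1}^L\log\frac{dQ}{dR}(z_i)>(1+\epsilon)IL\Big\}\to0 .$$

A change of measure on the first $L$ post-change observations, followed by part (a), gives

$$\mathbb P_{P,Q,\nu}(\tau<\nu+L)\le\alpha e^{(1+\epsilon)IL}+\delta_L .$$

For $L=\lceil(1-\epsilon)\log(1/\alpha)/I\rceil$, the first term is $O(\alpha^{\epsilon^2})$.

**(c)** Each finite value of $\tau$ lies in at most $L$ windows $[\nu,\nu+L)$. Hence part (a) gives

$$\sum_{\nu=1}^N\mathbb P_{P,R,1}(\nu\le\tau<\nu+L)\le L\alpha .$$

It also bounds the probability of $\tau<\nu$ by $\alpha$. The same change of measure therefore bounds the probability of $\tau<\nu+L$ by

$$\alpha+\frac{L\alpha}{N}e^{(1+\epsilon)IL}+\delta_L .$$

For $L=\lceil(1-\epsilon)\log(N/\alpha)/I\rceil$, this is $\alpha+o(1)$. ∎

### B.3 Proof of Theorem 3.5 (False-Alarm Control)

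Fix a null law with source $P=\mu\otimes K$, and a bettor $e=(k,p,m)$ with $m\le n$. Let $H_0$ be the closure of the set of histograms of $w\cdot P$, for $w\in\mathcal C_\mu$. It is compact and convex. Let $\Pi^+$ be the cells of positive $P$-probability. Almost surely, no other cell is ever observed.

Let $q_e$ maximize $\sum_{A\in\Pi^+}p(A)\log q(A)$ over $H_0$. The histogram of $P$ gives a finite value, so $q_e>0$ on $\Pi^+$. Differentiating along the segment from $q_e$ to any $q\in H_0$ gives

$$\sum_{A\in\Pi^+}q(A)\frac{p(A)}{q_e(A)}\le\sum_{A\in\Pi^+}p(A)\le1 .$$

The conditional histogram of each deployment observation lies in $H_0$. With empty products equal to one, it follows that

$$\overline M_t=\sum_{e:\,m\le n}\ \sum_{s\ge1}\pi_e\gamma_s\prod_{i=s}^t\frac{p(Z_{n+i})}{q_e(Z_{n+i})}$$

is a nonnegative supermartingale with $\overline M_0\le1$.

Choose a nonrandom $w_e\in\mathcal C_\mu$ such that the histogram of $w_e\cdot P$ is within $m\varepsilon_e$ of $q_e$ in each coordinate. Put $v_i=w_e(X_i)$. By Hoeffding's inequality, each of the $m+|\Pi_k|$ bounds

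$$U_n(\varphi_j;v)\le c_j+\varepsilon_e,\qquad \frac1n\sum_{i=1}^n(v_i\wedge m)\mathbf 1_A(Z_i)\le P(w_e\mathbf 1_A)+m\varepsilon_e$$

fails with probability at most $\exp(-2\lfloor n/m\rfloor\varepsilon_e^2)$. If all of them hold, then $(q_e,v)$ satisfies (4). So $q_e\in\widehat H_e$ except with probability $\alpha\pi_e/2$.

Outside an event of probability $\alpha/2$, this holds for all bettors, and then $M_t\le\overline M_t$ for all $t$. By Ville's inequality, $\overline M_t$ reaches $2/\alpha$ with probability at most $\alpha/2$. ∎

### B.4 Proof of Theorem 3.6 (Detection Delay)

*Step 1: Choose the partition and the bet.* Fix $J<J_1<J_2<I$. By Lemma B.2, there is a $k$ such that the histogram $Q_k$ of $Q$ satisfies $\mathrm{KL}(Q_k\|q)>J_2$ on the compact set $H$ of masked histograms. Choose a strictly positive rational $p$ with $\mathrm{KL}(Q_k\|p)<J_2-J_1$.

Divergence is jointly lower semicontinuous, and $\mathrm{KL}(\cdot\|p)$ is continuous. Hence there is a $\delta>0$ such that

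$$\sum_A\hat q(A)\log\frac{p(A)}{q(A)}=\mathrm{KL}(\hat q\|q)-\mathrm{KL}(\hat q\|p)\ge J_1 \tag{7}$$

whenever $\|\hat q-Q_k\|_\infty<\delta$ and $q$ lies in the open $\delta$-neighborhood $H^\delta$ of $H$.

*Step 2: Finitely many checks suffice.* Let $F_m$ be the set of pairs $(q,T)$, with $q$ a probability vector on $\Pi_k$ and $T\in\mathcal L(P)$, that meet two conditions:

- the $(X,W)$-marginal of $T$ passes the first $m$ checks with their ceilings raised by $1/m$;
- $q(A)\ge\mathbb E_T[(W\wedge m)\mathbf 1_A(Z)]-1/m$ for every cell $A$.

These sets are compact by Lemma B.1(a), and they decrease with $m$.

Suppose $(q,T)$ lies in all of them. By completeness, the $(X,W)$-marginal of $T$ is a phantom. By monotone convergence, $q(A)\ge R_T(A)$ for each cell. Both sides sum to one, so $q\in H$. By compactness, there is therefore an $m$ such that every $(q,T)\in F_m$ has $q\in H^\delta$. Fix the bettor $e=(k,p,m)$.

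*Step 3: Pass to the calibration sample.* Put $\varepsilon_0=1/(2m^2)$. Let $E_n$ be the event that every solution $(q,v)$ of (4), with $\varepsilon_0$ in place of $\varepsilon_e$, has $q\in H^\delta$.

Apply Lemma B.1(b) to an infinite IID sample from $P$, with the first $m$ checks and the functions $(v\wedge m)\mathbf 1_A(z)$. If $E_n$ failed infinitely often, a subsequence of the offending solutions would give a limit $(q,T)\in F_m$ with $q\notin H^\delta$. This contradicts Step 2. So almost surely $E_n$ holds for all large $n$, and $P^n(E_n)\to1$.

Choose $C$ so that $n\ge C\log(2/\alpha)$ implies $n\ge m$ and $\varepsilon_e\le\varepsilon_0$. Then $\widehat H_e\subseteq H^\delta$ on $E_n$.

*Step 4: Bound the alarm time.* Let $L_1$ be the least integer such that, for every $L\ge L_1$, the first $L$ post-change observations have a histogram within $\delta$ of $Q_k$. By Hoeffding's inequality, $L_1$ has exponential tails. On $E_n$, inequality (7) gives

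$$M_{\nu+L-1}\ge\pi_e\gamma_\nu e^{J_1L}\qquad(L\ge L_1).$$

Hence $\tau^*-\nu\le L_1+J_1^{-1}\log\big(2/(\alpha\pi_e\gamma_\nu)\big)$. Since $\gamma_\nu\asymp1/(\nu\log^2(\nu+1))$ and $J_1>J$, the right side is at most $J^{-1}\log(\nu/\alpha)+L_1+C'$ for a constant $C'$. Take $L_0=L_1+C'$. ∎

## C Deriving the Masked Laws for Specific Shift Models

### C.1 Proof of Theorem 4.1 (Divergence Budgets)

Convexity and superlinearity of $\Phi$ make $\mathcal C$ a shift model. The list consists of:

- the basic checks;
- $(\Phi(v)\wedge m)/m$ with ceiling $\rho/m$, for each $m\in\mathbb N$;
- $\mathbf 1\{x_1=x_2\}\,|e^{-v_1}-e^{-v_2}|$ with ceiling 0.

Let $\Lambda\in\mathcal L(\mu)$ pass the list. Then $\mathbb EW=1$, $\mathbb E\Phi(W)\le\rho$, and $W$ is constant on each atom of $\mu$.

Partition the complement of the atoms into countably many Borel sets of diameter at most $1/j$. On each such set of positive mass, $\mu$ is nonatomic. We may therefore define $w_j$ there to have the conditional law of $W$ given that set. On each atom, let $w_j$ equal the value of $W$.

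Then $w_j(X)$ has the law of $W$, so $w_j\in\mathcal C_\mu$. The law of $(X,w_j(X))$ can be coupled with $\Lambda$ so that the weights agree and the inputs are within $1/j$. It therefore converges to $\Lambda$, and by Lemma B.1(a), $\Lambda$ passes every check. Thus the list is complete.

By Jensen's inequality, every masked law satisfies the stated budget. Conversely, let $\mu$ be nonatomic and let $r$ satisfy the budget. With $W=r(X,Y)$, the law of $(X,W)$ passes the list, so $r\cdot P$ is masked. ∎

### C.2 Proof of Theorem 4.2 (Model Classes)

The ratios are bounded by $B$. A convex combination of normalized members of $\mathcal V$ is again a normalized member. So $\mathcal C$ is a shift model.

Call a law of $(X,V)$, with $X\sim\mu$, *interpolable* if its IID copies satisfy $(V_1,\dots,V_N)\in\mathrm{Tr}(X_1,\dots,X_N)$ almost surely for every $N$. By separability, the distance to $\mathrm{Tr}(x)$ is Borel in $x$.

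*Step 1: Interpolable laws correspond to bands.* If $(a,b)$ is a band and $V\in\{a(X),b(X)\}$, the law is interpolable by definition. Conversely, suppose it is interpolable. For almost every $x_1,\dots,x_N$, the product of the conditional laws of $V$ gives full mass to the closed set $\mathrm{Tr}(x_1,\dots,x_N)$. That set then contains the product of their supports. Hence the endpoints of the conditional supports form a band, with $a(X)\le V\le b(X)$ almost surely.

*Step 2: If the law of $(X,V)$ is interpolable, the law $\Lambda$ of $(X,V/\mathbb EV)$ is a phantom.* Fix a check $(\varphi,c)$ of order $k$, and draw IID copies of $(X,V)$. Let $\mu_N$ be the empirical law of $X_1,\dots,X_N$. Choose $g_N\in\mathcal V$ with $|g_N(X_i)-V_i|\le1/N$ for all $i\le N$.

The pair $(\mu_N,g_N/\mu_Ng_N)$ belongs to $\mathcal C$. So the empirical law $T_N$ of the pairs $(X_i,g_N(X_i)/\mu_Ng_N)$ satisfies $T_N^k\varphi\le c$. Almost surely $T_N\to\Lambda$, and Lemma B.1(b) gives $\Lambda^k\varphi\le c$.

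*Step 3: A complete list.* Put $B'=\lceil B\rceil$. Take the basic checks and, for each $N$, the function

$$\min\Big\{1,\ \inf_{s>0,\,g\in\mathcal V}\ \max_{i\le N}\big|s\,g(x_i)-v_i\wedge B'\big|\Big\}$$

with ceiling 0. Let $\Lambda\in\mathcal L(\mu)$ pass this list. By (2), $\mathbb EW=1$ and $W\le B'$.

Draw IID copies from $\Lambda$. Almost surely, each $(W_1,\dots,W_N)$ is a nonnegative multiple of a point of $\mathrm{Tr}(X_1,\dots,X_N)$. Some $W_i$ is positive, so all are. The sets

$$S_N=\{s>0:(W_1,\dots,W_N)/s\in\mathrm{Tr}(X_1,\dots,X_N)\}$$

are thus nonempty, compact and decreasing. The minimum of their intersection is a random variable that is invariant under finite permutations of the copies. By the Hewitt–Savage zero–one law, it is almost surely a constant $s$.

So the law of $(X,W/s)$ is interpolable, and $\Lambda$ is a phantom by Step 2. The list is therefore complete, and the phantoms are exactly the normalized interpolable laws.

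*Step 4: The masked laws.* A masked law has density proportional to $r=\mathbb E[V\mid Z]$, with $(X,V)$ interpolable. By Step 1, $r$ lies in a band. Conversely, suppose $a\le r\le b$ for a band $(a,b)$. Given $Z$, draw $V\in\{a(X),b(X)\}$ with mean $r(Z)$. Steps 1 and 2 show that $(r/Pr)\cdot P$ is masked.

*Step 5: The Rademacher criterion.* A nondeterministic phantom gives a band with $\mu(b-a)>0$. Fitting $b(X_i)$ when $\xi_i=1$, and $a(X_i)$ otherwise, shows that $\mathrm{Rad}_n\ge\mu(b-a)/2$ for all $n$.

Conversely, suppose $\limsup\mathrm{Rad}_n>0$. By the reverse Fatou lemma, with positive probability there are $n_j\to\infty$ and $g_j\in\mathcal V$ for which $n_j^{-1}\sum_{i\le n_j}\xi_ig_j(X_i)$ has a positive limit. Apply Lemma B.1(b) to $S_i=(X_i,\xi_i)$, with the function $\xi\,(v\wedge B)$ and the distances to $\mathrm{Tr}$ truncated at 1.

This gives a law of $(X,\xi,V)$ with $(X,V)$ interpolable and $\mathbb E[\xi V]>0$. Since $\mathbb E[\xi\mid X]=0$, the variable $V$ is not a function of $X$. Step 2 then gives a nondeterministic phantom. ∎

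### C.3 Proof of Theorem 4.3 (Known Source)

Let $\Lambda_w$ be the law of $(X,w(X))$. By Lemma B.1(a), every weak limit of such laws passes every check.

Suppose $\Lambda\in\mathcal L(\mu)$ is not such a limit. Then there are bounded continuous functions $f_1,\dots,f_l$ and a $\delta>0$ such that $\Lambda f_i=0$ for each $i$, while $\sum_i(\Lambda_wf_i)^2\ge\delta$ for all $w\in\mathcal W$. The kernel

$$h(s,s')=\sum_if_i(s)f_i(s')$$

has $\Lambda_w^2h\ge\delta$ and $\Lambda^2h=0$. Rescaling $-h$ affinely into $[0,1]$ gives a check of order two that $\Lambda$ fails.

If $\mathcal W$ is relatively compact in $L^1(\mu)$, every sequence in it has an $L^1$-convergent subsequence, so every phantom is deterministic.

Conversely, suppose all phantoms are deterministic. By compactness of $\mathcal L(\mu)$, every sequence in $\mathcal W$ has a subsequence with $\Lambda_{w_j}\to\Lambda_w$ for some Borel $w$. Applying Lemma B.1(a) to $\min\{1,|v-w(x)|\}$ shows that $w_j\to w$ in measure. Uniform integrability then gives convergence in $L^1(\mu)$. ∎
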